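# Almost Group Envy-free Allocation of Chores: Polynomial Time and Non-additive Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the division of indivisible chores when groups of agents may envy one another. Aziz and Rey introduced group envy-freeness up to one item (GEF1) and attained it for two restricted classes of additive utilities. We give guarantees on three much larger domains of chores. For all additive costs, a polynomial-time algorithm finds an allocation that is group envy-free up to two chores and group proportional up to one chore. For all strictly increasing gross substitutes costs, a GEF1 allocation exists. For arbitrary monotone costs over $m$ chores, there is an allocation in which no group can take over the work of a group more than $36\ln(3m)$ times its size and leave each of its members strictly better off up to one chore. Finally, for groups of equal size, no fixed number of deletions suffices under submodular or under supermodular costs.

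## 1 Introduction

An allocation is group envy-free if no group of agents could improve its lot by sharing out the bundles of another group of the same size (Berliant et al., 1992). This one requirement contains both envy-freeness and Pareto-optimality. With indivisible items it has to be relaxed. Conitzer et al. (2019) showed that relaxations "up to one good" can be met for additive goods by maximizing the Nash social welfare.

Aziz and Rey (2019) defined the relaxation GEF1 so that it would also apply to chores and to non-additive preferences. They computed GEF1 allocations for identical and for ternary symmetric additive utilities. They left existence in the presence of chores open, pointing out that the Nash social welfare is of no use there. Their only result for non-additive preferences is a counterexample.

We address both directions for instances with only chores. In place of a welfare function we use wages. Every bundle pays well, and no agent could earn much more with less effort than she spends on her own bundle minus one or two chores. A chore that is going to be deleted can be given to anyone, however costly she finds it, and it still raises the wage of her bundle. All three of our positive results exploit this freedom.

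**Contributions.** We first give a polynomial-time algorithm for all additive costs (Theorem 1). Its output is group envy-free up to two chores, also for groups of different sizes, and group proportional up to one chore. By contrast, combining envy-freeness up to any fixed number of chores with fractional Pareto-optimality is PPAD-hard (arXiv:2612.40895).

We then prove that GEF1 allocations exist for all strictly increasing gross substitutes costs (Theorem 2). Without strict monotonicity, the conclusion holds against groups whose members all gain strictly. The proof is topological and gives no polynomial-time algorithm.

For arbitrary monotone costs, we rule out strict envy up to one chore whenever the envied group is larger by a factor exceeding $36\ln(3m)$ (Theorem 3). This guarantee is purely ordinal. Some relaxation is needed, since for groups of equal size no fixed number of deletions suffices, even with two agents (Theorem 4).

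We do not settle instances that mix goods and chores.

## 2 Related Work

Mahara (2026) proved that additive chores admit an allocation that is envy-free up to one chore (EF1) and Pareto-optimal. Barman and Verma (2025) extended this to a variant of EF1 for goods and chores. Like Igarashi and Meunier (2025), they search over welfare weights by a fixed-point argument, and we borrow this idea. Their proofs produce supporting prices, and we regard the existence of GEF1 allocations for additive chores as implicit in them. They do not cover non-additive costs.

The paper arXiv:2612.40895 shows that computing an EF1 and fractionally Pareto-optimal allocation of additive chores is PPAD-complete, and that hardness survives any fixed number of deletions. Its polynomial-time guarantees for chores allow multiplicative envy. Our algorithm adapts the repeated linearization used for divisible chores by Boodaghians et al. (2022) and Chaudhury et al. (2024). Its wage cap is related to the earning restrictions of Garg et al. (2025).

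For non-additive preferences, market methods yield lotteries (Gul et al., 2024) or approximately feasible allocations (Budish, 2011; Nguyen and Vohra, 2024). Our allocations are deterministic and assign each chore exactly once. Mackenzie and Suzuki (2026) showed that EF1 is incompatible with Pareto-optimality for submodular goods, and with fractional Pareto-optimality for a class of gross substitutes. Relaxing the size of objecting groups is standard in committee selection (Jiang et al., 2020).

The proof of Theorem 2 builds on the topological Hall method (Aharoni and Haxell, 2000; Aharoni and Berger, 2006). The closest tool is the higher-dimensional version of Wdowinski (2025). We additionally have to control the wages of unassigned chores. Our final count resembles that of Alishahi and Meunier (2017).

## 3 Preliminaries

There is a set $\mathcal N$ of $n\ge2$ agents and a set $\mathcal O$ of $m$ chores. Agent $i$ has a cost function $d_i:2^{\mathcal O}\to\mathbb R$, the negative of her utility. Throughout, $d_i(\emptyset)=0$ and $d_i$ is *monotone*: adding a chore never lowers it. It is *strictly increasing* if adding a chore always raises it.

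We write $\Pi(X,S)$ for the set of partitions of $X\subseteq\mathcal O$ among the agents of $S$, with empty bundles allowed. An *allocation* is a member $\pi$ of $\Pi(\mathcal O,\mathcal N)$, and $\pi_T=\bigcup_{j\in T}\pi_j$. For a wage vector $p$ we write $p(X)=\sum_{o\in X}p(o)$.

A cost function $d$ is *gross substitutes* if for all bundles $X,Y$ and every $o\in X\setminus Y$ there is $Z\subseteq Y\setminus X$ with $|Z|\le1$ and
$$d(X)+d(Y)\ \ge\ d\big((X\setminus\{o\})\cup Z\big)+d\big((Y\setminus Z)\cup\{o\}\big).$$
This is equivalent to the usual demand condition on the utility $-d$ (Fujishige and Yang, 2003). One example is an additive cost plus convex penalties on the number of chores done each day and each week. Another is the cost of a cheapest assignment of the bundle to the agent's time slots.

## 4 Fairness criteria for groups with chores

Let $d_i^{[k]}(X)=\min\{d_i(X\setminus Y):|Y|\le k\}$ be the cost of $X$ after the best $k$ deletions.

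**Definition 1.** A *$k$-objection* to an allocation $\pi$ consists of non-empty groups $S,T$ and $\pi'\in\Pi(\pi_T,S)$ such that
$$\frac{|S|}{|T|}\,d_i(\pi'_i)\le d_i^{[k]}(\pi_i)\qquad\text{for all } i\in S,$$
with at least one strict inequality. The objection is *strict* if all the inequalities are strict. The allocation is

- *GEF$k$* if there is no $k$-objection with $|S|=|T|$;
- *GP$k$* (group proportional up to $k$ chores) if there is none with $T=\mathcal N$;
- *s-GEF$k$* if there is none at all.

The *weak* versions exclude only strict objections.

Chores are deleted from $\pi_i$ only, which is how Aziz and Rey use GEF1 in their proofs (see their Appendix C.2). Read literally, their definition also deletes the chore from $\pi'_i$ if the agent keeps it. The two readings agree for disjoint groups. All our results refer to Definition 1.

For purely ordinal preferences, groups of different sizes must be compared without scaling costs.

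**Definition 2.** An allocation $\pi$ is *weakly GEF1 at ratio $c$* if there are no non-empty groups $S,T$ with $|T|>c|S|$ and $\pi'\in\Pi(\pi_T,S)$ such that $d_i(\pi_i')<d_i^{[1]}(\pi_i)$ for all $i\in S$.

Wages exclude objections by a summation argument going back to Varian (1974).

**Lemma 1.** *Fix $\pi,S,T$ and let $r=|S|/|T|$. Suppose that wages $p$, weights $w_i>0$ and a number $b$ satisfy $p(\pi_T)\ge|T|b$ and*
$$r\big(w_id_i(X)-p(X)\big)\ \ge\ w_id_i^{[k]}(\pi_i)-b\qquad\text{for all } i\in S,\ X\subseteq\mathcal O .$$
*Then there is no $k$-objection with groups $S,T$.*

*Proof.* For $\pi'\in\Pi(\pi_T,S)$, take $X=\pi'_i$ and sum over $S$:
$$\sum_{i\in S}w_i\big(r\,d_i(\pi_i')-d_i^{[k]}(\pi_i)\big)\ \ge\ r\,p(\pi_T)-|S|b\ \ge\ 0 .$$
An objection would make the left side negative. ∎

## 5 The Set-Aside Algorithm for Additive Costs

The algorithm sets aside the $n$ best-paid chores and divides the others so that earnings are nearly equal. It then hands one set-aside chore to each agent. The wages and the set-aside chores depend on each other, so we compute them together. We begin with the rounding step.

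**Lemma 2.** *Let $p\in[0,\tau]^{\mathcal O}$, let $x\in[0,1]^{\mathcal N\times\mathcal O}$ have column sums at most $1$, and put $e_i=\sum_o x_{io}p(o)$. There are disjoint sets $C_i\subseteq\{o:x_{io}>0\}$ such that:*

1. *$|p(C_i)-e_i|\le(1-\frac1{nm})\tau$;*
2. *after deleting its best-paid chore, if any, $C_i$ pays at most $e_i$;*
3. *every chore with column sum $1$ is assigned, and if $\sum_{i,o}x_{io}$ is an integer, exactly that many chores are assigned.*

*For rational input, the sets can be found in polynomial time.*

*Proof.* Add a row that brings every column sum to $1$. Order the chores so that $p(o_1)\ge\dots\ge p(o_m)$.

We use the bihierarchy theorem (Budish et al., 2013). Given two laminar families of sets of entries, a matrix is the expectation of a random integer matrix in which the sum over each set is always the floor or the ceiling of the original sum. Such a lottery, with polynomial support, is computable in polynomial time. Take the row prefixes as one family, and the columns and single entries as the other. Every outcome gives disjoint sets within the supports that satisfy (3).

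A given prefix sum changes by more than $1-\frac1{nm}$ with probability less than $\frac1{nm}$. The agents have $nm$ prefixes in total, so in some outcome none of them changes by that much. Choose that outcome.

With $p(o_{m+1})=0$, the wage of a row is the combination of its prefix sums with coefficients $p(o_t)-p(o_{t+1})\ge0$. These coefficients add up to at most $\tau$, which gives (1). After the first chore of $C_i$ is deleted, no prefix sum exceeds its fractional value, which gives (2). ∎

A chore that costs some agent nothing can be given to her and ignored, since any objection remains an objection when such chores are dropped. If at most $n$ chores remain, we give them to distinct agents, and no $1$-objection exists. So assume that all $d_i(o)>0$ and that $m>n$.

Let $Q$ be the polyhedron of all $(w,p,\tau)\in\mathbb R^n\times\mathbb R^m\times\mathbb R$ with
$$p(o)\le w_id_i(o)\ \ \forall i,o,\qquad p(o)\le\tau\ \ \forall o,\qquad p(\mathcal O)-n\tau=n .$$
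It is non-empty: take $p(o)=\tau=n/(m-n)$ and $w$ large. On $Q$ we have $\tau\ge n/(m-n)>1/m$. Some wage is therefore positive, and so $w>0$. For fixed $\tau$ the wages are bounded. Hence $Q$ contains no line and has vertices.

> **Algorithm 1: The Set-Aside Algorithm**
>
> 1. Let $\varepsilon=1/(2nm^2)$, and let $\bar w$ be the weight vector of any vertex of $Q$.
> 2. Find a vertex $(w,p,\tau)$ of $Q$ minimizing $\sum_i w_i/\bar w_i$. Write the minimum as $n\mu$ and put $e_i=w_i/(\mu\bar w_i)$.
> 3. If $|e_i-1|>\varepsilon$ for some $i$, set $\bar w\leftarrow w$ and return to step 2.
> 4. Apply Lemma 2 to the matrix $x$ of Lemma 3, obtaining $C_1,\dots,C_n$.
> 5. Give agent $i$ the set $C_i$ and one of the $n$ unassigned chores.

**Lemma 3.** *Step 2 is executed polynomially many times. When the loop ends, one can compute $x,y\ge0$ with*
$$\sum_ix_{io}+y_o=1,\qquad\sum_oy_o=n,\qquad\sum_ox_{io}p(o)=e_i ,$$
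*such that $x_{io}>0$ implies $p(o)=w_id_i(o)$, and $y_o>0$ implies $p(o)=\tau$.*

*Proof.* The objective is positive on $Q$ and equals $n$ at the previous vertex. So the minimum is attained, $0<\mu\le1$ and $\sum_ie_i=n$.

We have $\ln e\le e-1$ for all $e>0$, and $\ln e\le e-1-\varepsilon^2/4$ when $|e-1|>\varepsilon$. Whenever the loop continues,
$$\sum_i\ln w_i-\sum_i\ln\bar w_i=n\ln\mu+\sum_i\ln e_i\le-\varepsilon^2/4 .$$
The weights at vertices of the fixed polyhedron $Q$ are positive rationals of polynomial length. Thus $|\sum_i\ln w_i|$ is polynomially bounded, and so is the number of iterations.

By linear programming duality, the two families of inequalities have optimal multipliers $x,y\ge0$ with
$$\sum_ox_{io}d_i(o)=1/\bar w_i,\qquad\sum_ix_{io}+y_o=\mu,\qquad\sum_oy_o=n\mu .$$
Divide them by $\mu$. Complementary slackness gives the two implications. It follows that $\sum_ox_{io}p(o)=w_i\sum_ox_{io}d_i(o)=e_i$. ∎

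**Theorem 1.** *For additive rational costs, an allocation that is s-GEF2 and GP1 can be computed in polynomial time.*

*Proof.* By Lemma 3, every wage equals $\tau$ or some $w_id_i(o)$. The wages therefore lie in $[0,\tau]$, and Lemma 2 applies. It leaves exactly $n$ chores unassigned. Each of them has $y_o>0$ and so pays $\tau$. Moreover $w_id_i(C_i)=p(C_i)$.

Since $\tau/(nm)\ge2\varepsilon$, the output satisfies, for every agent $i$,
$$
\begin{aligned}
p(\pi_i)&=p(C_i)+\tau\ \ge\ e_i+2\varepsilon\ \ge\ 1+\varepsilon,\\
w_id_i^{[2]}(\pi_i)&\le e_i\ \le\ 1+\varepsilon,\\
w_id_i^{[1]}(\pi_i)&\le p(C_i)\ \le\ e_i+\tau-2\varepsilon\ \le\ 1+\tau .
\end{aligned}
$$
We also have $w_id_i(X)-p(X)\ge0$ for every $X$. Lemma 1 with $k=2$ and $b=1+\varepsilon$ gives s-GEF2. With $k=1$, $T=\mathcal N$ and $b=1+\tau=p(\mathcal O)/n$, it gives GP1. ∎

## 6 GEF1 for Gross Substitutes

The rounding above treats chores one at a time. This fails for non-additive costs, where the bundles that an agent demands at given wages are subject to matroid constraints. Moving between two efficient allocations may then change many chores of the same agent at once. The next lemma shows that one deletion per agent nevertheless suffices.

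**Lemma 4.** *For strictly increasing gross substitutes costs, there are an allocation $\pi$, wages $p$, weights $w_i>0$ and a number $b$ such that, for all agents $i$ and bundles $X$,*
$$p(\pi_i)\ge b\qquad\text{and}\qquad w_id_i(X)-p(X)\ \ge\ w_id_i^{[1]}(\pi_i)-b. \tag{1}$$

*Sketch of the proof.* Each weight vector determines market-clearing wages. We consider profiles in which every agent names a demanded bundle, allowing a few chores to be named by nobody. A fixed-point argument gives one weight vector and $n$ such profiles, with agent $i$ a lowest earner in the $i$-th profile.

A dimension count shows that each agent's $n$ bundles have a common part missing at most one chore of each. The construction also ensures that the chores named by nobody pay at least as much as the duplicates. Replacing duplicates by these chores gives the allocation. The complete proof is in the Appendix. ∎

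**Theorem 2.** *For strictly increasing gross substitutes costs, some allocation admits no $1$-objection with $|S|\le|T|$. In particular, it is GEF1 and GP1. For all monotone gross substitutes costs, some allocation admits no strict $1$-objection with $|S|\le|T|$.*

*Proof.* Take the allocation of Lemma 4 and let $r=|S|/|T|\le1$. Add $r$ times the second inequality of (1) at $X$ to $1-r$ times the same inequality at $\emptyset$. The result is the hypothesis of Lemma 1.

For monotone costs, apply this to $d_i(X)+\delta|X|$, which is strictly increasing and gross substitutes. There are finitely many allocations and objections. So for small $\delta>0$, every strict objection for the original costs remains one for the perturbed costs. ∎

## 7 Arbitrary Monotone Costs

Without substitutability, market-clearing wages need not exist. We instead find wages at which all but $n$ chores attract logarithmically many volunteers in expectation. A random choice of bundles then covers them. Let $K=\ln(3m)$.

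**Lemma 5.** *Suppose that $m>n>K$. There are $b\ge0$, a set $H$ of $n$ chores, and random bundles $X_1,\dots,X_n$ with the following properties, where $z_o=\sum_i\Pr[o\in X_i]$ and $p(o)=\min\{1,e^{K-z_o}\}$:*

1. *$z_o\le K$ for $o\in H$, and $z_o\ge K$ for $o\notin H$;*
2. *always $p(X_i)\ge b$, and $d_i(Y)<d_i(X_i)$ implies $p(Y)\le b$.*

*Proof.* For each agent, list the bundles in order of non-decreasing cost, with $\emptyset$ first. Given $(z,\beta)\in[0,n]^{\mathcal O}\times[-1,1]$, define $p$ from $z$ as in the statement and put $b=\beta p(\mathcal O)$.

Call $X$ *admissible* for $i$ if $p(X)\ge b$ and every earlier bundle on her list pays at most $b$. The first bundle that pays at least $b$ is admissible. Admissibility is a closed condition on $(z,\beta)$.

Let $z_{(n)}$ be the $n$-th smallest coordinate of $z$. Map $(z,\beta)$ to the set of all $(\sum_ix_i,\beta')$, where $x_i$ is a convex combination of indicator vectors of bundles admissible for $i$, and $\beta'$ is $\beta+K-z_{(n)}$ truncated to $[-1,1]$. Kakutani's theorem gives a fixed point. Its convex combinations define the random bundles, and (2) holds.

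If $z_{(n)}<K$, then $\beta=1$. All wages are positive, so only $\mathcal O$ is admissible and $z_{(n)}=n>K$, a contradiction. If $b<0$, only $\emptyset$ is admissible and $z=0$, which we have just excluded. So $b\ge0$. Finally, $z_{(n)}>K$ would force $\beta=-1$ and hence $b<0$. Thus $z_{(n)}=K$, and we let $H$ consist of $n$ chores with the smallest $z_o$. ∎

**Theorem 3.** *For arbitrary monotone costs, there is an allocation that is weakly GEF1 at ratio $36\ln(3m)$.*

*Proof.* Let $L=12K$ and $c=3L$. If $n\le c$, there is nothing to prove. If $m\le n$, give the chores to distinct agents. Otherwise apply Lemma 5 and draw the $X_i$ independently.

A chore outside $H$ lies in no $X_i$ with probability at most $e^{-K}=1/(3m)$. A chore with $z_o\le2K$ lies in $L$ or more of them with probability at most $2^{-L}<1/(3m)$, by the Chernoff bound, since $L\ge6z_o$. Fix an outcome in which none of these events occurs.

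We first give every agent a set of positive wage at least $b/c$.

- If $b\le c$, give each agent one chore of $H$. It pays $1$.
- If $b>c$, put $x_{io}=1/L$ when $o\in X_i$ and $z_o\le2K$, and $x_{io}=0$ otherwise. The column sums are at most $1$. The chores with $z_o>2K$ pay less than $1$ in total. Lemma 2 with $\tau=1$ gives disjoint sets $C_i\subseteq X_i$ with
$$p(C_i)\ \ge\ \frac{b-1}{L}-1\ \ge\ \frac bL-2\ \ge\ \frac bc .$$

Give each remaining chore outside $H$ to an agent whose $X_i$ contains it. Give the remaining chores of $H$ to distinct agents. In both cases $|\pi_i\setminus X_i|\le1$, so $d_i^{[1]}(\pi_i)\le d_i(X_i)$.

Suppose that $S,T,\pi'$ violate Definition 2. Lemma 5 gives $p(\pi_i')\le b$ for $i\in S$, so $p(\pi_T)\le|S|b$. But every bundle has positive wage at least $b/c$, and $|T|>c|S|$. Hence $p(\pi_T)>|S|b$, a contradiction. ∎

**Example 1.** An argument of this form cannot avoid the logarithm. The following instance is similar to those of Li et al. (2023). Take $n+1$ copies of each point of $\{0,1\}^n$ as chores. Let $d_i(X)=0$ if all chores in $X$ agree in coordinate $i$, and $d_i(X)=1$ otherwise.

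In every allocation, some agent has $d_i^{[1]}(\pi_i)=1$. Otherwise some point would lie outside every agent's half-cube, and its $n+1$ copies would all be among the at most $n$ deleted chores. For any non-negative wages, that agent can earn at least $p(\mathcal O)/2$ at no cost, while some bundle pays at most $p(\mathcal O)/n$. The ratio is $n/2=\Omega(\log m)$.

## 8 Non-existence for groups of equal size

The counterexample of Aziz and Rey for monotone goods concerns one deletion and uses an indifferent group member. The next one withstands any fixed number of deletions and uses only strict gains.

**Theorem 4.** *For every $k\ge1$ there are two agents with strictly increasing costs for which no allocation is weakly GEF$k$. The costs can be chosen submodular, or chosen supermodular.*

*Proof.* Let $L=26k$, and take $8L$ red and $8L$ blue chores. For a bundle $X$, let $s=|X|-8L$, and let $t$ be the absolute difference between its numbers of red and blue chores. Put $\varphi(s)=2s$ for $s\ge0$ and $\varphi(s)=12s$ for $s\le0$. Define
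$$d_1(X)=96L+\varphi(s)-t,\qquad d_2(X)=96L+\varphi(s)+t .$$
Every marginal cost lies in $[1,13]$. The two bundles of an allocation have opposite values of $s$ and the same $t\le8L$. We omit the constant $96L$ below.

Suppose that $\pi$ is weakly GEF$k$. An agent with $s>0$ finds her bundle $14s$ costlier than the other one, so $14s\le13k$. Thus $|s|\le k$, and
$$d_1^{[k]}(\pi_1)\ge-t-25k,\qquad d_2^{[k]}(\pi_2)\ge t-25k .$$

- If $t\ge4L$, give agent 1 exactly $7L/2$ chores of each colour. The costs become $(-12L,\,2L)$.
- If $t\le4L$, give agent 1 all the red chores and $L$ blue ones. The costs become $(-5L,\,-5L)$.

In either case we have a strict $k$-objection with $S=T=\{1,2\}$.

Weak GEF$k$ is invariant under strictly increasing transformations of the costs. Adding a chore at least doubles $2^{d_i}$ and at least halves $2^{-d_i}$, so both functions are supermodular. Hence $2^{d_i}-1$ is supermodular and $1-2^{-d_i}$ is submodular. ∎

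## 9 Conclusions

Group envy-freeness for chores does not need the Nash social welfare. Wages give a polynomial-time guarantee with two deletions for additive costs, and GEF1 for strictly increasing gross substitutes. For all monotone costs they give weak GEF1 at a logarithmic ratio of group sizes.

We do not know whether a GEF1 allocation of additive chores can be computed in polynomial time. Nor do we know whether the ratio in Theorem 3 can be made constant. By Example 1, that would require a different kind of certificate.

## Appendix: Proof of Lemma 4

### A.1 Weights, wages and matroids

Assume $m\ge1$. Add $(n-1)m$ dummy chores, which have wage zero and do not affect costs. Call the enlarged set $M$. A cost function $f$ *demands* $X\subseteq\mathcal O$ at wages $p$ if $X$ minimizes $f(X)-p(X)$. We use two known facts about gross substitutes.

**(F1)** The $m$-element subsets of $M$ whose intersection with $\mathcal O$ is demanded are the bases of a matroid. Indeed, demand families are generalized matroids, and padding a generalized matroid gives a matroid (Murota, 2016; Tardos, 1985).

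**(F2)** For costs $f_1,\dots,f_n$, let $W(X)$ be the least total cost of allocating $X$. At the wages $p(o)=W(\mathcal O)-W(\mathcal O\setminus\{o\})$, some allocation gives every agent a demanded bundle. This is the formula of Gul and Stacchetti (1999) for the largest Walrasian prices, applied to the utilities $R|X|-f_i(X)$ with $R$ large.

Write $\Delta_Z$ for the simplex of probability vectors on a set $Z$. Let all marginal costs of real chores lie in $[a,A]$, with $a>0$. For $t\in\Delta_{\mathcal N}$, put $w_i=t_i+a/(nA)$, and take the wages $p\ge0$ of (F2) for $f_i=w_id_i$.

Let $\mathcal M(t)$ be the direct sum of the agents' matroids from (F1), on the ground set $E=\mathcal N\times M$. A basis $B$ is a profile $(B_1,\dots,B_n)$ of padded demanded bundles, possibly overlapping, and $|B|=|M|$. The element $(i,g)$ has *colour* $g$ and wage $p(g)$.

For $U\subseteq M$, let $E_U=\mathcal N\times U$. A set $B\subseteq E$ *fills* $U$ if $|B\cap E_U|\ge|U|$. By (F2), some basis has exactly one element of each colour, and so fills every $U$.

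The *label* of a basis at $t$ is the agent minimizing $p(B_i)$. Ties are broken first in favour of larger $t_i$, and then of smaller index.

The label always lies in the support of $t$. To see this, suppose that some $t_i=0$. Every wage is then at most $w_iA=a/n$. An agent with $t_h\ge1/n$ therefore demands no real chore and earns zero, which is the least possible. The tie-breaking rule selects an agent whose coordinate is at least $t_h$.

The wages are continuous and piecewise linear in $t$. Triangulate $\Delta_{\mathcal N}$ so that all the functions
$$p(X)-p(Y)\qquad\text{and}\qquad\big(w_id_i(X)-p(X)\big)-\big(w_id_i(Y)-p(Y)\big)$$
have constant sign on the relative interior of each simplex. Let $\mathcal K$ be the barycentric subdivision of this triangulation.

A simplex $\sigma\in\mathcal K$ corresponds to a chain of original simplices. Let $t_\sigma$ be the barycentre of the smallest one, which is a vertex of $\sigma$. Extending the chain replaces its smallest member by a face of it. Continuity therefore gives the following persistence property.

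**(P)** If $\sigma\subseteq\sigma'$, every basis of $\mathcal M(t_\sigma)$ is a basis of $\mathcal M(t_{\sigma'})$. Every inequality $p(X)\le p(Y)$ that holds at $t_\sigma$ also holds at $t_{\sigma'}$.

### A.2 Tokens for unassigned chores

A *token* for $\sigma$ is a triple $(j,V,g)$ in which $1\le j\le\dim\sigma$, $\emptyset\ne V\subseteq M$, and $g$ is a best-paid member of $V$ at $t_\sigma$. It has *level* $j$ and *colour* $g$.

For non-empty $U\subseteq M$, let $\mathcal C(U,\sigma)$ be the simplicial complex whose faces are the sets
$$J\cup\{(j_1,V_1,g_1),\dots,(j_\ell,V_\ell,g_\ell)\},\qquad \ell\ge0,$$
subject to the following conditions:

- the triples are tokens with $j_1<\dots<j_\ell$ and $V_1\subseteq\dots\subseteq V_\ell\subseteq U$;
- $J\subseteq E_U$, and $J$ lies in a basis of $\mathcal M(t_\sigma)$ that fills $V_1,\dots,V_\ell$.

We call such a basis a *witness* of the face. These complexes grow with $U$ and, by (P), with $\sigma$.

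**Lemma 6.** *The complex $\mathcal C(U,\sigma)$ is $(|U|+\dim\sigma-2)$-connected.*

*Proof.* Let $\mathcal V$ be a non-empty chain of non-empty subsets of $U$, with smallest member $V^*$. Let $\mathcal C_k(\mathcal V)$ consist of the faces whose tokens have level at most $k$ and sets inside $V^*$, and which have a witness that also fills every member of $\mathcal V$.

Given a witness $B$, we can extend $B\cap E_U$ to a maximal independent subset of $E_U$, and then to a basis. The new basis fills $U$ and every subset of $U$ that $B$ filled. Thus $\mathcal C(U,\sigma)=\mathcal C_{\dim\sigma}(\{U\})$. We show by induction on $k\le\dim\sigma$ that every $\mathcal C_k(\mathcal V)$ is $(|U|+k-2)$-connected.

For $k=0$, the facets are the maximal independent subsets of $E_U$ that fill all members of $\mathcal V$. They exist, and they have a common size of at least $|U|$. Order $E_U$ so that each $E_V$ with $V\in\mathcal V$ is an initial segment, and order the facets lexicographically.

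Let the facet $F'$ precede $F$, and let $f\in F'$ be the first element of their symmetric difference. The circuit in $F\cup\{f\}$ contains some $e\in F\setminus F'$, and $e$ comes after $f$. The set $(F\setminus\{e\})\cup\{f\}$ is independent and still fills every member of $\mathcal V$. It is therefore an earlier facet, and it meets $F$ in $F\setminus\{e\}\supseteq F\cap F'$. So the order is a shelling, and the complex is $(|U|-2)$-connected (Björner, 1995).

For $k\ge1$, no face contains two tokens of level $k$. Deleting all these tokens leaves $\mathcal C_{k-1}(\mathcal V)$, and the link of $(k,V,g)$ is $\mathcal C_{k-1}(\mathcal V\cup\{V\})$.

First restore one token with $V=V^*$. This gives a cone over all of $\mathcal C_{k-1}(\mathcal V)$, which is contractible. Each remaining token attaches a cone over its link. Hence $\mathcal C_k(\mathcal V)$ is homotopy equivalent to a wedge of suspensions of $(|U|+k-3)$-connected complexes, and the induction is complete. ∎

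A face is *colourful* if every colour of $M$ occurs in it.

**Lemma 7.** *Let $B$ be a witness of a colourful face of $\mathcal C(M,\sigma)$, and let $I\subseteq B$ have distinct colours. There is a bijection $\psi$ from $B\setminus I$ to the colours missing from $I$ such that $p(\psi(e))\ge p(e)$ at $t_\sigma$ for all $e$.*

*Proof.* Fix a threshold $\lambda$ and let $G=\{g\in M:p(g)\le\lambda\}$. Among the tokens of the face with colour in $G$, let $V$ be the largest set, or let $V=\emptyset$ if there is no such token. A token's colour is best-paid in its set, so $V\subseteq G$.

The sets of the tokens are nested, so no token has its colour in $G\setminus V$. All these colours therefore occur in $B$. As $B$ fills $V$, it also fills $G$.

Thus, for every $\lambda$, the basis $B$ has at least as many elements of wage at most $\lambda$ as $M$ does. This remains true after removing $I$ from $B$ and the colours of $I$ from $M$. The two remainders have equal size, and we match them in order of wage. ∎

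### A.3 The fixed point

The cells $\Delta_U\times\sigma$ subdivide the polytope $P=\Delta_M\times\Delta_{\mathcal N}$. The boundary of such a cell is a sphere of dimension $|U|+\dim\sigma-2$. By Lemma 6, we can build a continuous map on $P$, cell by cell, that sends each $\Delta_U\times\sigma$ into $\mathcal C(U,\sigma)$.

Simplicial approximation gives a triangulation $\mathcal T$ refining these cells, and a simplicial map $\Phi$ on $\mathcal T$ with the same property.

For a simplex $\rho\in\mathcal T$, let $\sigma(\rho)$ be the smallest $\sigma$ with $\rho\subseteq\Delta_M\times\sigma$. Fix a witness $B(\rho)$ of the face $\Phi(\rho)\in\mathcal C(M,\sigma(\rho))$. The *label* of $\rho$ is the label of $B(\rho)$ at $t_{\sigma(\rho)}$.

Let $y\in P$ have barycentric coordinates $(y_v)$ in $\mathcal T$. Fewer than $|M|+n$ of them are non-zero. Put $\theta_0=1/(|M|(|M|+n))$. For $0<\theta\le\theta_0$, let $\rho_\theta(y)$ be the non-empty simplex $\{v:y_v\ge\theta\}$. With $\mathbf 1_{\bullet}$ denoting unit vectors, define
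$$\Psi(y)=\Big(\sum_vy_v\,\mathbf 1_{\text{colour of }\Phi(v)},\ \ \frac1{\theta_0}\int_0^{\theta_0}\mathbf 1_{\text{label of }\rho_\theta(y)}\,d\theta\Big)\in P .$$

This map is continuous. It sends each face of $P$ into itself, because $\mathcal C(U,\sigma)$ uses only colours in $U$ and labels lie in the support of $t_\sigma$. On the boundary of $P$ it is therefore homotopic to the identity within the boundary, and so it is surjective.

Choose $y$ such that both components of $\Psi(y)$ are uniform vectors. Each colour then belongs to a vertex with $y_v\ge\theta_0$. Hence $\rho^0=\rho_{\theta_0}(y)$ has a colourful image. Also, each agent $i$ is the label of some $\rho^i=\rho_\theta(y)\supseteq\rho^0$.

Write $\sigma^i=\sigma(\rho^i)$ for $0\le i\le n$, and $B^i=B(\rho^i)$ for $1\le i\le n$. The simplices $\sigma^i$ are totally ordered by inclusion, and all of them contain $\sigma^0$.

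### A.4 One chore per agent

Let $q=\dim\sigma^0$. The colourful face $\Phi(\rho^0)$ has at most $q$ tokens. So it contains a set $I\subseteq E$ with distinct colours and $|I|\ge nm-q$. This set lies in every $B^i$.

Let $I_j$ be the set of chores that $I$ gives to agent $j$. These sets are disjoint, and
$$\sum_j\big(m-|I_j|\big)\le q. \tag{2}$$

Call $j$ *complete* if $|I_j|=m$, in which case $B^i_j=I_j$ for all $i$. Two complete agents $i\ne j$ cannot have $\sigma^i=\sigma^j$. If they did, the labelling rule would rank them in the same way in $B^i$ and in $B^j$. Yet $i$ is the label of one and $j$ is the label of the other.

A chain of simplices of $\mathcal K$ that all contain $\sigma^0$ has at most $n-q$ distinct members. So at most $n-q$ agents are complete, and at least $q$ terms in (2) are positive. It follows that
$$|I_j|\ge m-1\qquad\text{for every agent } j.$$

Now take the weights and wages at $t_{\sigma^*}$, where $\sigma^*$ is the largest of the $\sigma^i$. By (P), every $B^i$ is still a profile of demanded bundles, and $i$ is still a lowest earner in it. Let $b=\max_ip(B^i_i)$, attained at agent $h$. Then
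$$p(B^j_j)\ \le\ b\ \le\ p(B^h_j)\qquad\text{for all } j.$$

Apply Lemma 7 to $B^h$ and $I$. By (P), its inequalities also hold at the present wages. Give agent $j$ the set $I_j$, together with the image under $\psi$ of her remaining element of $B^h$, if she has one. This partitions $M$. Dropping the dummies gives an allocation $\pi$ with $p(\pi_j)\ge p(B^h_j)\ge b$.

At most one chore of $\pi_j$ lies outside $I_j\subseteq B^j_j$. Monotonicity gives $d_j^{[1]}(\pi_j)\le d_j(B^j_j)$. Since $B^j_j$ is demanded, every bundle $X$ satisfies
$$w_jd_j(X)-p(X)\ \ge\ w_jd_j(B^j_j)-p(B^j_j)\ \ge\ w_jd_j^{[1]}(\pi_j)-b .$$
This proves Lemma 4. ∎
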